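# When Sharpness Awareness Provably Accelerates Decentralized Federated Learning: A Worst-Case Separation for Scale-Invariant Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

DFedSAM (Shi et al., 2023) uses sharpness-aware minimization (SAM) as the local optimizer of decentralized federated learning, aiming to keep the clients consistent and to match centralized training. Existing upper bounds do not show that it is faster than decentralized FedAvg (DFedAvg). We prove such a separation for scale-invariant losses, the standard model of networks with normalization layers. We assume smoothness on the unit spheres and a lower bound on the mean-square sample gradient of each block.

Consider $m$ clients, $T$ rounds, $K$ local steps and $Q$ gossip steps. Let $1-\lambda$ be the spectral gap and put $\gamma=1-\lambda^Q$. On every connected graph, DFedSAM with suitable constant step size, radius and weight decay has squared stationarity and consistency error $\tilde O\big(\sigma/\sqrt{mKT}+(\gamma T)^{-2/3}\big)$, where $\sigma^2$ bounds the gradient variance. The first term is that of centralized mini-batch SGD.

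On rings and tori with $K\ge2$ and $\lambda^Q\ge1/2$, DFedAvg has worst-case error $\Omega\big((\gamma T)^{-1/2}\big)$ for large $T$, even with exact gradients. This holds for every preset schedule of step sizes and weight decay that starts with a bounded step, at most doubles it per round, and decays the weights by at most half per step. The bound is tight up to a logarithm. On this class, SAM therefore restores linear speedup and removes the topology from the leading term.

## 1 Introduction

In decentralized federated learning (DFL), clients take several local steps and then average their models with their neighbors. No server is needed, but on heterogeneous data and sparse graphs the local models drift apart.

Shi et al. (2023) observed that DFedAvg (Sun et al., 2022) ends in sharper regions than its centralized counterpart. They proposed DFedSAM, which runs SAM (Foret et al., 2021) locally, and DFedSAM-MGS, which adds multiple gossip steps (MGS). In their experiments, the gain from SAM is much larger without a server than with one.

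**Motivation.** Convergence theory has not explained this gain. It treats the SAM perturbation as an error term, so its bounds are best at radius zero. It also assumes globally Lipschitz gradients. The weights that feed a normalization layer can be rescaled without changing the loss, and no nonconstant loss with this symmetry satisfies that assumption. This leads to our question: *on scale-invariant losses, can SAM give DFL a convergence rate that tuning DFedAvg cannot?*

The answer is yes, and the reason lies in the weight norm. A scale-invariant block of norm $r$ has effective step size $\eta/r^2$. Averaging models that disagree reduces $r$, which enlarges the effective step and creates more disagreement. DFedAvg must keep its cumulative step size small to avoid this feedback. The SAM perturbation pushes $r$ upward, and together with weight decay it holds the effective step at a chosen level.

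**Contribution.** We assume blockwise scale invariance, smoothness on the unit spheres, a mean-square gradient floor and a common initialization. The first two results start from blocks of unit norm.

- On every connected graph, DFedSAM with weight decay has error $\tilde O\big(\sigma/\sqrt{mKT}+(\gamma T)^{-2/3}\big)$ at the clients' own models (Theorem 4.5).
- On a family of graphs that includes rings and tori, with $K\ge2$ and $\lambda^Q\ge1/2$, every admissible DFedAvg schedule (Definition 4.6) has worst-case error $\Omega\big(1/(\sqrt{\gamma T}+K/\gamma)\big)$. This holds at every iterate of every client (Theorem 4.7). With exact gradients, reaching a small gradient norm $\epsilon$ takes $\tilde\Theta(\gamma^{-1}\epsilon^{-4})$ rounds without SAM and $\tilde O(\gamma^{-1}\epsilon^{-3})$ rounds with it (Corollary 4.8).
- Without weight decay, any constant step size and positive constant radius give exact consistency and stationarity in the limit, with high probability, if the initial scale is large enough (Theorem 4.11).

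## 2 Related Work

**Decentralized Federated Learning (DFL).** For globally smooth losses, decentralized SGD has the leading term of centralized SGD (Lian et al., 2017). Koloskova et al. (2020) allow local steps and obtain a second term of order $(\gamma T)^{-2/3}$. Takezawa et al. (2026) refine the dependence on the spectrum. Theorem 4.7 shows that rates of this form fail for DFedAvg on scale-invariant losses. Hong et al. (2020) gave earlier examples in which decentralized methods diverge without Lipschitz local gradients.

**Sharpness Aware Minimization (SAM).** Qu et al. (2022) and Caldarola et al. (2022) brought SAM to federated learning. Using backward error analysis, Lim et al. (2025) found that SAM partly cancels the first-order bias of local steps. Our argument exploits a related opposition between perturbation and client drift, in the radial direction. On general smooth losses, SAM with a constant radius need not converge to stationarity (Si and Yun, 2023). B. Li et al. (2024) and Cao et al. (2025) study how SAM balances the norms of factorized models.

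**Scale Invariance.** Arora et al. (2019) showed that on one machine the weight norm grows and thereby tunes the step size. Li and Arora (2020) showed that weight decay is equivalent to a growing step size, a reduction we use. Li et al. (2022) analyze SGD with weight decay under a gradient floor like ours. Shrinkage of weights under gossip was noted by Tian et al. (2024), and X. Li et al. (2026) connect small weight norms to loss spikes. One part of our hard instance adapts the chain construction of Carmon et al. (2020).

The closest work is Shi et al. (2023), who argue that SAM weakens the influence of the topology by comparing two upper bounds. We compare an upper bound for DFedSAM with a lower bound for DFedAvg on the same class. We know of no earlier separation of this kind for scale-invariant losses.

## 3 Methodology

### 3.1 Problem Setting

We write $\operatorname{avg}_i$ for $\frac1m\sum_{i=1}^m$. The clients minimize

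$$f(x)=\operatorname{avg}_i f_i(x),\qquad f_i(x)=\mathbb E_{\xi\sim\mathcal D_i}F_i(x;\xi).$$

The parameter $x=(x_1,\dots,x_B)$ consists of $B$ nonzero blocks, each of dimension at least two. Its direction

$$\theta(x)=\big(x_1/\|x_1\|,\dots,x_B/\|x_B\|\big)$$

lies in the product $\mathbb S$ of unit spheres. The losses are *scale-invariant*, meaning that $F_i(x;\xi)=F_i(\theta(x);\xi)$. Differentiating this identity gives

$$\langle x_b,\nabla_bF_i(x;\xi)\rangle=0,\qquad \nabla_bF_i(x;\xi)=\nabla_bF_i(\theta(x);\xi)/\|x_b\|. \tag{1}$$

Rescaling can make $\nabla f(x)$ arbitrarily small without changing the predictor. Following Arora et al. (2019), we therefore measure gradients on $\mathbb S$.

### 3.2 DFedSAM, DFedSAM-MGS and DFedAvg

All clients start from $y^0(i)=x^0$. At step $n$, which belongs to round $t=\lfloor n/K\rfloor$, client $i$ draws an independent sample $\xi$ and computes

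$$
\begin{aligned}
g(i)&=\nabla F_i(y^n(i);\xi), & \delta(i)&=\rho\, g(i)/\|g(i)\|,\\
\tilde g(i)&=\nabla F_i(y^n(i)+\delta(i);\xi), & z(i)&=(1-\eta_t\omega_t)\,y^n(i)-\eta_t\tilde g(i).
\end{aligned}
$$

We set $\delta(i)=0$ when $g(i)=0$. At the last step of a round, $y^{n+1}(i)=\sum_j(W^Q)_{ij}z(j)$, where $W$ is the gossip matrix. At all other steps, $y^{n+1}(i)=z(i)$. We write $x^t(i)=y^{tK}(i)$.

For $\rho>0$ this is DFedSAM when $Q=1$ and DFedSAM-MGS when $Q>1$, and we use the first name for both. For $\rho=0$ it is DFedAvg. Both methods may use the weight decay $\omega_t\ge0$.

**The norm of the averaged model.** Let $\bar y=\operatorname{avg}_i y^n(i)$, $d(i)=y^n(i)-\bar y$, $r_b=\|\bar y_b\|$ and $\mu=\eta_t\omega_t$. Gossip preserves the average, and by (1), $\tilde g_b(i)$ is orthogonal to $\bar y_b+d_b(i)+\delta_b(i)$. The next value of $r_b$ therefore satisfies

$$r_{b,+}^2=(1-\mu)^2r_b^2+2(1-\mu)\eta_t\operatorname{avg}_i\langle d_b(i)+\delta_b(i),\tilde g_b(i)\rangle+\eta_t^2\|\operatorname{avg}_i\tilde g_b(i)\|^2. \tag{2}$$

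The disagreement $d(i)$ and the perturbation $\delta(i)$ enter (2) in the same way. The first accumulates from descent steps and tends to oppose the client's gradient. The second points along it.

## 4 Convergence Analysis

We state the assumptions and results here and prove them in the appendix.

**Definition 4.1** (Gossip matrix). The matrix $W$ is symmetric, nonnegative and doubly stochastic, with $\lambda=\|W-P\|_2<1$ for $P=\mathbf 1\mathbf 1^\top/m$. We set

$$\gamma=1-\lambda^Q,\qquad \tau=K\big\lceil \ln(4\sqrt m)/\gamma\big\rceil .$$

We call $W$ *transitive* if the permutations of the clients that preserve $W$ act transitively.

**Definition 4.2** (Error). The error at round $t$ is

$$\mathcal E_t=\max_i\|\nabla f(\theta(x^t(i)))\|^2+\max_{i,j}\|\theta(x^t(i))-\theta(x^t(j))\|^2 .$$

If the algorithm encounters a zero block, all later errors are assigned the upper bound $L^2+4B$, with $L$ as below.

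**Assumption 4.3** (Smoothness and variance). Each $F_i(\cdot;\xi)$ is scale-invariant and twice continuously differentiable. On $\mathbb S$,

$$\|\nabla F_i\|\le L,\qquad \|\nabla^2F_i\|\le L,\qquad \mathbb E\|\nabla F_i-\nabla f_i\|^2\le\sigma^2\le L^2 .$$

**Assumption 4.4** (Gradient floor). There is $g_0>0$ such that $\operatorname{avg}_i\mathbb E\|\nabla_bF_i(\theta;\xi)\|^2\ge g_0^2$ for every $\theta\in\mathbb S$ and every block $b$.

Either sampling noise or heterogeneity can supply this floor. It excludes exact interpolation. Unless stated otherwise, the positive constants $c,C,c_1,C_1,\dots$ depend only on $B$, $L$ and $g_0$.

**Theorem 4.5** (DFedSAM). *Let Assumptions 4.3 and 4.4 hold, let $x^0\in\mathbb S$, and let $KT\ge\tau$. There are constants $C_1,c_1,c_2$ such that DFedSAM with*

$$\eta=c_2\min\Big\{\sqrt{\tfrac{m}{\sigma^2KT}},\ (\tau^2KT)^{-1/3}\Big\},\qquad \rho=C_1\tau\eta,\qquad \omega=c_1\rho$$

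*satisfies*

$$\frac1T\sum_{t<T}\mathbb E\,\mathcal E_t\le C\left(\frac{\sigma}{\sqrt{mKT}}+\Big(\frac{\ln 2m}{\gamma T}\Big)^{2/3}\right).$$

**Definition 4.6** (Admissible schedule). A deterministic sequence $(\eta_t,\omega_t)$ is *admissible* if

$$\eta_0\le1,\qquad 0<\eta_{t+1}\le2\eta_t,\qquad 0\le\eta_t\omega_t\le\tfrac12 .$$

It may depend on $T,K,Q,W$ and the constants of the assumptions, but not otherwise on the losses. Constant steps, arbitrary decay and linear warm-up are all covered.

**Theorem 4.7** (DFedAvg). *There are absolute constants $L,g_0,c>0$ with the following property. Let $K\ge2$. Let $W$ be transitive, with $\lambda$ an eigenvalue of multiplicity at least two and $\lambda^Q\ge1/2$.*

*For every $T$ and every admissible schedule, there are losses with $B=2$ and exact gradients that satisfy Assumptions 4.3 and 4.4, and a point $x^0\in\mathbb S$, for which DFedAvg obeys*

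$$\|\nabla f(\theta(y^n(i)))\|^2\ \ge\ \frac{c}{\sqrt{\gamma T}+K/\gamma}\qquad\text{for all } i\text{ and all } n\le KT .$$

Rings and square tori of side at least four, with equal weights on each client and its neighbors, are transitive and have the required multiplicity. On such a ring of 100 clients, $\lambda^Q\ge1/2$ holds for every $Q\le500$.

**Corollary 4.8** (Separation). *Take $W,K,Q,L,g_0$ as in Theorem 4.7, and consider all problems with $B=2$ and $x^0\in\mathbb S$ that satisfy the two assumptions. Let $\epsilon^2\le c\gamma/K$. The worst-case number of rounds needed for $\min_{t\le T}\mathbb E\,\mathcal E_t\le\epsilon^2$ is as follows.*

| Method | Rounds |
|---|---|
| DFedAvg, best admissible schedule | $\Omega\big(\frac{1}{\gamma\epsilon^4}\big)$ and $O\big(\frac{\ln 2m}{\gamma\epsilon^4}\big)$ |
| DFedSAM, constant $\eta,\rho,\omega$ | $O\big(\frac{\sigma^2}{mK\epsilon^4}+\frac{\ln 2m}{\gamma\epsilon^3}\big)$ |

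**Remark 4.9.** As $\epsilon\to0$, SAM saves a factor of order at least $mK/\gamma$. On a ring with $Q=1$, this factor is of order $m^3K$. With exact gradients, SAM improves the exponent of $\epsilon$.

More gossip does not restore that exponent for DFedAvg. The condition $\lambda^Q\ge1/2$ is used only in Lemma B.1(a). For any $\lambda^Q>0$, the same proof works with $L,g_0,c$ depending on $\lambda^Q$.

**Remark 4.10.** Theorem 4.7 is a worst-case statement, and its constants are poor. The instance is tuned to the schedule and has two blocks. A cautious schedule is too slow on one block. Any other schedule traps the clients, on the second block, at distinct stationary points of their own losses. The theorem does not cover momentum, adaptive steps, or methods that renormalize the weights, such as that of Chen et al. (2021).

Theorem 4.5 tunes its parameters to $T$. Without such tuning, SAM still gives exact consistency in the limit.

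**Theorem 4.11** (Constant parameters). *Let Assumptions 4.3 and 4.4 hold and put $R_0=(\sum_b\|x_b^0\|^{-2})^{-1/2}$. Run DFedSAM with $\omega=0$ and constants $\eta,\rho>0$ such that*

$$C\tau\eta/R_0\le\rho\le cR_0 .$$

*With probability at least $1-\exp(-cR_0^3/(\eta\rho))$, all of the following hold:*

1. *$\mathcal E_t\to0$, and $\frac1T\sum_{t<T}\mathcal E_t=o(T^{-1/3})$.*
2. *$\max_{i,j}\|\theta(x^t(i))-\theta(x^t(j))\|=O(t^{-2/3})$.*
3. *$\|\nabla^2f(\operatorname{avg}_ix^t(i))\|=O(t^{-2/3})$.*

For any $\eta,\rho>0$, the condition of Theorem 4.11 holds after multiplying $x^0$ by a large enough number. This does not change the initial predictor.

## 5 Conclusions and Future Work

For smooth scale-invariant losses with a gradient floor, DFedSAM with weight decay attains the leading term of centralized SGD. On the sparse graphs of Theorem 4.7, no admissible schedule lets DFedAvg do so. The advantage comes from the effect of SAM on the weight norm.

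These results concern optimization and consistency, not test error. We have not run experiments, so we do not know how much of the gain reported by Shi et al. (2023) this mechanism accounts for. Natural next steps are to treat momentum and networks in which only some parameters are scale-invariant.

# Supplementary Material

## A Convergence Analysis for DFedSAM

### A.1 Preliminary Lemmas

In this appendix $\eta$, $\rho\ge0$ and $\mu=\eta\omega$ are constant, and $N=KT$. At step $n$ we put $\theta=\theta(\bar y)$ and

$$R=\Big(\sum_br_b^{-2}\Big)^{-1/2},\quad w_b=\frac{R^2}{r_b^2},\quad h=\frac{\eta}{R^2},\quad p=\frac\rho R,\quad \Delta=p+\tau h .$$

Thus $R\le r_b$ and $\sum_bw_b=1$. A subscript $+$ refers to step $n+1$, and $\mathbb E_n$ conditions on the past.

We call $n$ *regular* if $\mu\le c_0$ and $\Delta_j\le c_0$ for all $j\le n$, where $c_0$ is a sufficiently small constant.

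**Lemma A.1.** *If $n$ is regular, then for all $i$ and $b$,*

$$\|d_b(i)\|\le16L\tau\eta/r_b,\qquad \|\tilde g_b(i)\|\le2L/r_b .$$

*Proof.* The first bound gives $\|d_b(i)\|+\|\delta_b(i)\|\le(16L\tau h+p)r_b\le r_b/2$. The second bound then follows from (1).

We prove the first bound by induction, starting from $d^0=0$. Suppose that both bounds hold for $j<n$. Then

$$r_{b,j+1}\le(1+2Lh_j)r_{b,j}\le2^{1/\tau}r_{b,j}.$$

Any $\tau$ consecutive steps contain $\tau/K$ gossip phases. In the maximum row-sum norm,

$$\|W^{Q\tau/K}-P\|_\infty\le\sqrt m\,e^{-\gamma\tau/K}\le\tfrac14 .$$

Unrolling the recursion for $d$, in which weight decay only contracts, gives

$$\|d^n_b(i)\|\le\sum_{l=1}^n2\cdot4^{-\lfloor l/\tau\rfloor}\frac{2L\eta}{r_{b,n-l}}\le\frac{2L\eta}{r_{b,n}}\sum_{l\ge1}2\cdot4^{-\lfloor l/\tau\rfloor}2^{l/\tau}\le\frac{16L\tau\eta}{r_{b,n}}.\qquad\square$$

**Lemma A.2.** *Let $\nu=g_0^2/(B^3L)$. If $n$ is regular, then*

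$$|r_{b,+}^2-(1-\mu)^2r_b^2|\le C\eta\Delta R/r_b, \tag{3}$$

$$|\ln(R_+/R)|\le C(\mu+h\Delta),\qquad \mathbb E_n\ln(R_+/R)\ge\nu hp-C(\mu+\tau h^2+hp^2), \tag{4}$$

$$\mathbb E_nf(\theta_+)\le f(\theta)-\frac\eta2\sum_b\frac{\|\nabla_bf(\theta)\|^2}{r_b^2}+Ch\Big(\frac{h\sigma^2}m+\Delta^2\Big). \tag{5}$$

*Proof.* Inequality (3) follows from (2) and Lemma A.1, because $\|d_b(i)\|$, $\|\delta_b(i)\|$ and $\eta\|\tilde g_b(i)\|$ are all at most $C\Delta R$.

Let $a(i)=\nabla F_i(\theta;\xi)$, with the sample drawn by client $i$. Divide block $b$ of the two query points $y(i)$ and $y(i)+\delta(i)$ by $r_b$. The resulting points lie within $C\Delta$ of $\theta$. On the segments joining them to $\theta$, all blocks have norm at least $1/2$, so the Hessian has norm at most $4L$. Hence

$$r_bg_b(i)=a_b(i)+O(\Delta),\qquad r_b\tilde g_b(i)=a_b(i)+O(\Delta). \tag{6}$$

*Proof of (4).* Put $\zeta_b=\eta r_b^{-2}\operatorname{avg}_i\langle\delta_b(i),\tilde g_b(i)\rangle$, which is $O(hp)$. By (2) and Lemma A.1,

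$$r_{b,+}^2/r_b^2=1+2\zeta_b+O(\mu+\tau h^2).$$

Since $R^2/R_+^2=\sum_bw_br_b^2/r_{b,+}^2$, we obtain

$$\ln(R_+/R)=\sum_bw_b\zeta_b+O(\mu+\tau h^2).$$

This proves the first part of (4). Moreover,

$$\sum_bw_b\zeta_b=hp\,\operatorname{avg}_i\frac{\sum_bw_b^2\langle Rg_b(i),R\tilde g_b(i)\rangle}{\|Rg(i)\|},$$

where a term with $g(i)=0$ is zero.

The function $J(v)=\sum_bw_b^2\|v_b\|^2/\|v\|$, with $J(0)=0$, is 3-Lipschitz. By (6), the $i$-th term therefore equals $J\big((\sqrt{w_b}\,a_b(i))_b\big)+O(\Delta)$. Choose a block with $w_b\ge1/B$. This value of $J$ is then at least $\|a_b(i)\|^2/(B^3L)$. Assumption 4.4 and the bound $hp\Delta\le hp^2+\tau h^2$ give the second part of (4).

*Proof of (5).* Put $h'=h/(1-\mu)$ and $\Gamma=\sum_bw_b\|\nabla_bf(\theta)\|^2$. By scale invariance,

$$f(\theta_+)=f\Big(\theta-h'\big(w_b\operatorname{avg}_ir_b\tilde g_b(i)\big)_b\Big).$$

The vector $\operatorname{avg}_ia(i)$ has mean $\nabla f(\theta)$ and variance at most $\sigma^2/m$. Taylor's theorem and (6) give

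$$\mathbb E_nf(\theta_+)\le f(\theta)-h'\Gamma+Ch'\Delta\sqrt\Gamma+Ch'^2(\Gamma+\sigma^2/m+\Delta^2).$$

Young's inequality and $h\le c_0$ yield (5). $\square$

**Lemma A.3.** *If $|X|\le b$ and $\mathbb EX\ge a>0$, then $\mathbb Ee^{-aX/b^2}\le1$.*

*Proof.* Apply the inequality $e^{-x}\le1-x+x^2$, valid for $|x|\le1$. $\square$

### A.2 Proof of Theorem 4.5

Here $R_0=B^{-1/2}$, $\mu=c_1\eta\rho$ and $\tau\eta\le c_2$. Let $N_0$ be the first $n$ with $R_n<R_0/2$. For $n<N_0$,

$$\tau h/p\le2\sqrt B/C_1,\qquad p\le2\sqrt B\,C_1c_2 .$$

We choose $C_1$ large and then $c_1,c_2$ small. Every $n<N_0$ is then regular, and $\Delta\le2p$. When $R\le R_0$ we also have $hp\ge\eta\rho$. So (4) gives, for $n<N_0$,

$$|\ln(R_+/R)|\le C\eta\rho,\qquad \mathbb E_n\ln(R_+/R)\ge\nu\eta\rho/4\quad\text{if }R\le R_0 .$$

**The norms stay bounded below.** Let $s=c/(\eta\rho)$ be the exponent supplied by Lemma A.3, and put $Z_n=(R_0/R_n)^s$. For $n<N_0$, we have $\mathbb E_nZ_{n+1}\le Z_n$ if $R_n\le R_0$, and $Z_{n+1}\le3$ otherwise. Hence $\mathbb EZ_{N\wedge N_0}\le4N$. Since $\eta\rho=C_1\tau\eta^2\le CN^{-2/3}$,

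$$\Pr(N_0\le N)\le4N2^{-s}\le C/N .$$

**The norms stay bounded above.** For $n<N_0$, inequality (3) gives

$$r_{b,+}^2\le(1-\mu)r_b^2+C\eta\rho/r_b .$$

So $r_b$ cannot increase when $r_b^3\ge C/c_1$, and one step at most doubles it. Thus $r_b\le C$ before $N_0$.

**Descent.** The oscillation of $f$ on $\mathbb S$ is at most $\pi\sqrt BL$. Summing (5) up to $N\wedge N_0$ gives

$$\frac1N\sum_{n<N}\mathbb E\big[\mathbf 1_{n<N_0}\|\nabla f(\theta_n)\|^2\big]\le C\Big(\frac1{\eta N}+\frac{\eta\sigma^2}m+\tau^2\eta^2\Big). \tag{7}$$

Suppose that $N_0>N$. By Lemma A.1, every client's direction is within $C\tau\eta$ of $\theta_n$. Also, $\theta_n$ moves by at most $CK\eta$ in one round. Therefore

$$\mathcal E_t\le2\|\nabla f(\theta_n)\|^2+C\tau^2\eta^2$$

for every step $n$ of round $t$. The event $N_0\le N$ contributes at most $C/N$ to the expected error.

With the stated $\eta$, the total is at most $C\big(\sigma/\sqrt{mN}+(\tau/N)^{2/3}\big)$. Finally, $\tau/N\le C\ln(2m)/(\gamma T)$. $\square$

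### A.3 Proof of Theorem 4.11

Let $N_0$ be the first $n$ with $R_n^3<R_0^3/2+\nu\eta\rho n$. For $n<N_0$ we have $R\ge R_0/2$, so the hypothesis makes both $p$ and $\tau h/p$ small. In particular, $n$ is regular.

We have $R^3hp=\eta\rho$ and $R_+^3-R^3\ge3R^3\ln(R_+/R)$. Hence (4) gives

$$|R_+^3-R^3|\le C\eta\rho,\qquad \mathbb E_n(R_+^3-R^3)\ge\tfrac32\nu\eta\rho .$$

By Lemma A.3, the process $\exp\big(-c(R_n^3-R_0^3-\nu\eta\rho n)/(\eta\rho)\big)$, stopped at $N_0$, is a supermartingale. The maximal inequality gives

$$\Pr(N_0<\infty)\le\exp(-cR_0^3/(\eta\rho)).$$

In the rest of this proof, implied constants may depend on all fixed parameters. By (3), $r_{b,+}^3\le r_b^3+C\eta\rho$. So $r_{b,n}\asymp(n+1)^{1/3}$ before $N_0$, with deterministic constants. Claim 2 now follows from Lemma A.1. Claim 3 follows from $\|\nabla^2f(\bar y)\|\le L/R^2$.

The last term of (5) is $O((n+1)^{-4/3})$, which is summable. Put $A_n=\|\nabla f(\theta_n)\|^2$. Summing (5) up to $N_0$ and taking expectations shows that, almost surely on $\{N_0=\infty\}$,

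$$\sum_{n\ge1}n^{-2/3}A_n<\infty .$$

Kronecker's lemma gives $\sum_{n<N}A_n=o(N^{2/3})$.

Also $|A_{n+1}-A_n|=O(n^{-2/3})$, so $\sum_n|A_{n+1}^2-A_n^2|<\infty$. Thus $A_n$ converges, and its limit must be zero. Since $\mathcal E_t\le2A_{tK}+O(t^{-4/3})$, claim 1 follows. $\square$

## B Lower Bound for DFedAvg

All constants in this appendix are absolute, and the symbols $h,r,w$ are redefined.

### B.1 Reduction to a Planar Recursion

**Removing weight decay** (Li and Arora, 2020). Index the schedule by steps and put $\pi_n=\prod_{l<n}(1-\eta_l\omega_l)$. By (1), the rescaled models $y^n(i)/\pi_n$ follow DFedAvg without weight decay, with step sizes

$$\tilde\eta_n=\eta_n/(\pi_n\pi_{n+1}).$$

They have the same directions as the original models, so we work with them. Admissibility gives $\tilde\eta_0\le2$. It also shows that $\tilde\eta_{n+1}/\tilde\eta_n$ lies in $[1,4]$ within a round and is at most $8$ between rounds.

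**Spectral embedding.** Let $a=\lambda^Q$, and let $\ell\ge2$ be the multiplicity of $\lambda$. Form the $m\times\ell$ matrix whose columns are an orthonormal basis of the eigenspace. Let $\psi_i$ be its $i$-th row multiplied by $\sqrt{m/\ell}$. By transitivity, the projector onto the eigenspace has constant diagonal. Therefore

$$\|\psi_i\|=1,\quad \operatorname{avg}_i\psi_i=0,\quad \operatorname{avg}_i\psi_i\psi_i^\top=I/\ell,\quad \sum_j(W^Q)_{ij}\psi_j=a\psi_i. \tag{8}$$

**Two losses.** Split a block as $(x_\parallel,x_\perp)$ with $x_\perp\in\mathbb R^\ell$. Let $M=2^{40}$, and let $\alpha>0$ be a small constant. On the unit sphere, define a repelling loss and a confining loss:

$$f_i^{\rm rep}(\theta)=-\langle\psi_i,\theta_\perp\rangle-\tfrac M4\|\theta_\perp\|^4,\qquad f_i^{\rm con}(\theta)=-\alpha^2\langle\psi_i,\theta_\perp\rangle+\tfrac\alpha2\|\theta_\perp\|^2 .$$

Their *profiles* are $\Lambda^{\rm rep}(s)=1+Ms^3$ and $\Lambda^{\rm con}(s)=\alpha(\alpha-s)$.

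Suppose that $x_\parallel$ is a scalar and that each client $i$ holds $(u,v\psi_i)$. Put

$$r=\sqrt{u^2+v^2},\quad s=v/r,\quad h=\tilde\eta/r^2,\quad k=h\Lambda(s)\,u/r .$$

Projecting the gradient onto the tangent space shows that a local step produces $(u^+,v^+\psi_i)$, where

$$u^+=u-kv=u\big(1-hs\Lambda(s)\big),\qquad v^+=v+ku. \tag{9}$$

This step rotates $(u,v)$ by $\arctan k$ and multiplies $r$ by $\sqrt{1+k^2}$. For $q=v/u$, it reads $q^+=(q+k)/(1-kq)$.

By (8), gossip then replaces $v^+$ by $av^+$. A superscript $+$ always denotes the value before gossip. We start from $(u,v)=(1,0)$.

### B.2 Preliminary Lemmas

Unprimed variables refer to the repelling profile. Let $n_*\le\infty$ be the first step at which $u^+\le0$. Before this step, $u$ is positive and nonincreasing, and $v\ge0$.

Put $D_n=(1-a^2)(s_n^+)^2$ if step $n$ ends a round, and $D_n=0$ otherwise.

**Lemma B.1** (Step budget). *For every finite $n_1\le n_*$:*

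*(a) $h_{n_1}\le512$.*

*(b) $r_{n_1}^2\le C\exp\big(-c\sum_{n<n_1}D_n\big)$.*

*(c) If $n_1\le KT$, then $\sum_{n<n_1}\tilde\eta_n/r_n\le C(\sqrt{\gamma T}+K/\gamma)$.*

*Proof of (a).* From one step to the next, $h$ grows by a factor of at most $4$ within a round and at most $8/a^2\le32$ between rounds.

Let $j\le n_*$ be the first step that does not end a round and has $h_j\ge1$. Since $K\ge2$, all earlier steps have $h<4$. This proves (a) if there is no such $j$. Otherwise $h_j\le128$, and it suffices to show that $n_*\le j+1$.

Suppose that $n_*>j$. Then (9) gives $Ms_j^4<1$. Writing $s_j=\sin\varphi$, we get

$$\cos\varphi\le k_j\le128(1+M^{1/4}).$$

The new angle is at least $\varphi+\arctan(\cos\varphi)\ge\pi/4$. Also $h_{j+1}\ge1/(1+k_j^2)$. Hence

$$h_{j+1}s_{j+1}\Lambda^{\rm rep}(s_{j+1})\ge\frac{M/4}{1+128^2(1+M^{1/4})^2}>1,$$

so $n_*=j+1$.

*Proof of (b).* Put

$$w_n=v_n^+-v_n=\tilde\eta_n\Lambda^{\rm rep}(s_n)u_n^2/r_n^3 .$$

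By (a), $w_n\le Cu_n$ and $r_n^+\le Cr_n$. Fix $n_0\le n_1$. The following sums run over $n_0\le n<n_1$.

By (9), $v_nw_n=u_n(u_n-u_{n+1})\le u_n^2-u_{n+1}^2$. Thus $\sum v_nw_n\le u_{n_0}^2$. We claim that $\sum w_n^2\le Cu_{n_0}^2$ as well. There are three cases.

- Step $n$ does not begin a round. Within a round, $u$ decreases and $r$ increases. So $w_n\le4(1+M)w_{n-1}\le Cv_n$, and $w_n^2\le Cv_nw_n$.
- Step $n$ begins a round and $u_{n+1}<u_n/2$. Then $w_n^2\le C(u_n^2-u_{n+1}^2)$.
- Step $n$ begins a round and $u_{n+1}\ge u_n/2$. If $n=n_1-1$, use $w_n^2\le Cu_{n_0}^2$. Otherwise step $n+1$ lies in the same round, so $w_{n+1}\ge cw_n$ and $v_{n+1}\ge w_n$. This gives $w_n^2\le Cv_{n+1}w_{n+1}$.

Summing over the cases proves the claim.

A local step adds $2v_nw_n+w_n^2$ to $v^2$, and gossip removes $(r_n^+)^2D_n$. Therefore

$$E_{n_0}:=r_{n_1}^2+\sum_{n_0\le n<n_1}(r_n^+)^2D_n\le Cr_{n_0}^2. \tag{10}$$

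Since $r_n^+\ge r_n$, it follows that

$$E_n-E_{n+1}=(r_n^+)^2D_n\ge cE_nD_n .$$

As $E_0\le C$ and $E_{n_1}=r_{n_1}^2$, this proves (b).

*Proof of (c).* From (10) we also get

$$\sum_{n<n_1}r_n^+D_n\le C\sum_{n<n_1}\frac{E_n-E_{n+1}}{\sqrt{E_n}}\le2C\sqrt{E_0}\le C. \tag{11}$$

We have $\tilde\eta/r=hr$. This is at most $2w$ if $s^2\le1/2$, and at most $1024\,rs^2$ otherwise. It remains to sum these two quantities.

Each gossip removes $\gamma v^+$ from $v$. By (10), the values $(v^+)^2$ at the ends of rounds sum to at most $C/\gamma$. There are at most $T$ such values, so Cauchy–Schwarz gives

$$\sum_{n<n_1}w_n\le v_{n_1}+\gamma\sqrt{CT/\gamma}\le C(1+\sqrt{\gamma T}).$$

The quantity $rs^2$ is nondecreasing within a round. By (11), its sum over completed rounds is at most $CK/\gamma$. An incomplete last round adds at most $CK$. $\square$

The next lemma compares the confining recursion with the repelling one under the same schedule.

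**Lemma B.2** (Comparison). *Let primed variables follow (9) with the profile $\Lambda^{\rm con}$. After each local step and before gossip, allow $u'$ to be multiplied by an arbitrary factor $\Gamma_n\ge1$. If $\alpha$ is small enough, then for all $n\le n_*$,*

$$0\le s_n'\le\alpha,\qquad q_n'\le2\alpha q_n,\qquad u_n'\ge\tfrac12\min(1,r_n)^{1/2}. \tag{12}$$

*Consequently, $k_n'q_n'\le1/2$ and $\tilde\eta_n/(u_n')^2\le C\tilde\eta_n/r_n\le C$.*

*Proof.* The constants $C$ in this proof do not depend on $\alpha$. Statement (12) holds at $n=0$. Assume that it holds up to step $n$.

Lemma B.1 gives $r_n\le C$ and $h_n\le C$. Hence

$$h'\le\tilde\eta/(u')^2\le C\tilde\eta/r\le Ch,\qquad 0\le k'\le Ch\,\alpha(\alpha-s').$$

This proves the two consequences. For small $\alpha$, it also gives $s'^+\le s'+k'\le\alpha$. So $q'^+\le2\alpha$ and $q'^+-q'\le2k'$.

Now let $n<n_*$. If $q^+\le1$, then $q^+-q\ge k\ge h/\sqrt2$, and so $q'^+-q'\le2\alpha(q^+-q)$. Whether or not $q^+\le1$, we conclude that

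$$q'^+\le2\alpha\min(q^+,1)\le3\alpha s^+ .$$

The factor $\Gamma_n$ does not increase $q'$, and gossip multiplies both $q$ and $q'$ by $a$. The first two parts of (12) therefore persist.

For the third part, consider $\Psi=\ln u'+(q')^2$.

- A local step changes $\Psi$ by at least $\ln(1-k'q')+2k'q'\ge0$.
- The factor $\Gamma_n$ changes it by at least $\ln\Gamma_n-4\alpha^2(1-\Gamma_n^{-2})\ge0$.
- Gossip lowers it by at most $9\alpha^2D_n$.

Since $\Psi_0=0$, Lemma B.1(b) gives

$$\ln u'_{n+1}\ge-4\alpha^2-9\alpha^2\sum_{l\le n}D_l\ge-C\alpha^2\Big(1+\ln\frac1{\min(1,r_{n+1})}\Big).$$

For small $\alpha$, this is the third part of (12) at step $n+1$. $\square$

**Lemma B.3** (Slow chain). *For $S,\bar h\ge1$, there is a function $H$ on a unit sphere, with absolutely bounded values and first two derivatives, that has the following property. Start from the first basis vector $e_0$ and iterate*

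$$z\leftarrow\frac{z-\hat h\nabla_{\rm tan}H(z)}{\|z-\hat h\nabla_{\rm tan}H(z)\|},$$

*where $\nabla_{\rm tan}$ is the tangential gradient. If the steps $\hat h$ lie in $[0,\bar h]$ and sum to at most $S$, then every iterate satisfies $\|\nabla_{\rm tan}H(z)\|^2\ge c/(\bar h^2S)$.*

*Proof.* Fix smooth nondecreasing functions $\chi_1,\chi_2\ge0$. The function $\chi_1$ vanishes on $(-\infty,1/2]$ and equals one on $[1,\infty)$. The function $\chi_2$ has slope one on $[0,1]$ and slope zero outside $(-1,2)$. For $z=(z_0,\dots,z_J)$, put

$$H(z)=-\delta^2\sum_{j=1}^J\chi_1(z_{j-1}/\delta)\,\chi_2(z_j/\delta),\qquad G=-\nabla H .$$

For an absolute constant $C_0\ge1$, we have $0\le G_j\le C_0\delta$. In addition:

- $G_j=0$ if $z_j\ge2\delta$, or if $z_{j-1},z_j\le\delta/2$.
- $G_j\ge\delta$ if $z_{j-1}\ge\delta>z_j\ge0$.

Take $J=\lceil2C_0S\rceil+1$ and $\delta=1/(6C_0\bar h\sqrt J)$. Then $|H|\le C$ and $\bar h\|G\|\le1$. The Hessian is tridiagonal with bounded entries, so it is bounded too.

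The numerator of the update is $(1-\hat h\langle z,G\rangle)z+\hat hG$, and the denominator is at least one. By induction, every iterate is nonnegative and the next one is at most $z+\hat hG$ coordinatewise. Hence

$$z_j\le3C_0\bar h\delta=\frac1{2\sqrt J}\qquad\text{for }j\ge1 .$$

It follows that $z_0\ge\sqrt3/2$, that $G_0=0$, and that $\langle z,G\rangle\le\|G\|/2$.

Coordinate $j$ stays at zero until coordinate $j-1$ has exceeded $\delta/2$. It then needs steps of total size at least $1/(2C_0)$ to exceed $\delta/2$ itself. Since $J>2C_0S$, we always have $z_J\le\delta/2$.

The first index with $z_j<\delta$ thus has $G_j\ge\delta$. Therefore $\|\nabla_{\rm tan}H\|^2\ge\frac34\|G\|^2\ge\frac34\delta^2$. $\square$

### B.3 Proof of Theorem 4.7

**The instance.** Put $\Sigma=\sqrt{\gamma T}+K/\gamma$. Take $H$ from Lemma B.3 with $\bar h=C$ and $S=C\Sigma$, for a large enough $C$. Let $\chi$ be a smooth cutoff that equals one on $[0,1/4]$ and zero on $[1/2,1]$.

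The first block has direction $\theta$, with $\theta_\parallel\in\mathbb R$. The second has direction $\vartheta$, with $\vartheta_\parallel\in\mathbb R^{J+1}$. For a parameter $\kappa\in[0,1]$ to be chosen, define

$$
\begin{aligned}
f_i(\theta,\vartheta)={}&\kappa f_i^{\rm rep}(\theta)+(1-\kappa)f_i^{\rm con}(\theta)+\alpha^3\theta_\parallel\big(\|\theta_\perp\|^2-\langle\psi_i,\theta_\perp\rangle^2\big)\\
&+f_i^{\rm con}(\vartheta)+\chi(\|\vartheta_\perp\|^2)\,H(\vartheta_\parallel/\|\vartheta_\parallel\|).
\end{aligned}
$$

The blocks start at $(1,0)$ and $(e_0,0)$. Under DFedAvg they evolve independently.

**The assumptions hold.** The first two derivatives have absolute bounds, so Assumption 4.3 holds with $\sigma=0$.

In each block, the client-dependent part of $f_i$ has a linear term $-\beta\langle\psi_i,\cdot\rangle$ with $\beta\ge\alpha^2$. By (8), its tangential gradients have mean zero and mean square at least $\beta^2(1-1/\ell)\ge\alpha^4/2$. The only other client-dependent term is the $\alpha^3$ term, whose gradient has norm at most $3\alpha^3$.

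The standard deviation of each block gradient across clients is thus at least $\alpha^2/\sqrt2-3\alpha^3\ge\alpha^2/2$. Assumption 4.4 holds with $g_0=\alpha^2/2$.

**The second block is slow up to step $n_*$.** By induction, client $i$ holds $(u'z,v'\psi_i)$ for a common unit vector $z$, and the cutoff equals one near its direction. Indeed, a local step from such a point changes $v'$ according to (9) and changes the parallel part to

$$(1-k'q')\,u'\big(z-\hat h\nabla_{\rm tan}H(z)\big),\qquad \hat h=\frac{\tilde\eta}{(1-k'q')(u')^2}.$$

So $(u',v')$ follows the recursion of Lemma B.2 with $\Gamma_n=\|z-\hat h\nabla_{\rm tan}H(z)\|\ge1$. That lemma keeps $s'\le\alpha$, which closes the induction.

The vector $z$ follows the iteration of Lemma B.3. By Lemmas B.2 and B.1(c), its steps before time $\min(n_*,KT)$ are at most $C$ and sum to at most $C\Sigma$.

Consider the component of $\nabla f$ that lies in the parallel space of this block and is orthogonal to $z$. It equals $\nabla_{\rm tan}H(z)/\|\vartheta_\parallel\|$. Hence

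$$\|\nabla f(\theta(y^n(i)))\|^2\ge c/\Sigma\qquad\text{for all }n\le\min(n_*,KT).$$

If $n_*\ge KT$, this proves the theorem for any $\kappa$.

**The first block is trapped after step $n_*$.** Suppose that $n_*<KT$. The $\alpha^3$ term of $f_i$ vanishes, together with its gradient, whenever $\theta_\perp$ is a multiple of $\psi_i$. The first block therefore follows (9) with the profile $\kappa\Lambda^{\rm rep}+(1-\kappa)\Lambda^{\rm con}$.

Local steps do not decrease $r$, and $a>0$, so $(u,v)$ is never zero. Hence $u_{n_*+1}$ is a continuous function of $\kappa$.

At $\kappa=1$ it is nonpositive, by the definition of $n_*$. At $\kappa=0$ it is positive, by Lemma B.2 with $\Gamma_n=1$. Choose $\kappa$ so that it is zero.

By (9), $u$ then stays zero, whatever the later step sizes are. In this block, client $i$ keeps the direction $(0,\pm\psi_i)$. The parallel axis is tangent to the sphere at that point. By (8), the derivative of the global loss $f$ along that axis is

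$$\alpha^3(1-1/\ell)\ge\alpha^3/2 .$$

Since $\Sigma\ge1$, the bound of the theorem holds for all $n>n_*$ as well. $\square$

### B.4 Proof of Corollary 4.8

The row for DFedSAM is Theorem 4.5.

For DFedAvg, Theorem 4.7 shows that error $\epsilon^2$ requires $\sqrt{\gamma T}+K/\gamma\ge c/\epsilon^2$. In the stated range of $\epsilon$, this gives $T=\Omega(\gamma^{-1}\epsilon^{-4})$.

For the matching upper bound, let $N=KT\ge\tau$. Take $\rho=\omega=0$ and the admissible constant step $\eta=c/\sqrt{\tau N}$. While all $r_b$ lie in $[1/2,2]$, every step is regular, and (3) gives

$$|r_{b,+}^2-r_b^2|\le C\tau\eta^2 .$$

For small $c$, the norms therefore stay in this interval for all $N$ steps. Inequality (7) and the bound on $\mathcal E_t$ that follows it then apply without stopping. They give

$$\frac1T\sum_{t<T}\mathbb E\,\mathcal E_t\le C\sqrt{\tau/N}\le C\sqrt{\frac{\ln 2m}{\gamma T}}.\qquad\square$$
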